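# Capacitated Vehicle Routing Without Small Demands: Reaching the Rounded Capacity Bound in Randomized Pseudo-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *rounded capacity* (RC) inequalities are the standard cutting planes for the *Capacitated Vehicle Routing Problem*. They are $\mathcal{NP}$-hard to separate, and no linear formulation of pseudo-polynomial size implies all of them. We show that their bound can nevertheless be reached or exceeded in randomized pseudo-polynomial time, for any number of vehicles, provided that every demand is at least a fixed fraction $1/L$ of the vehicle capacity. Both obstacles persist under this assumption. For arbitrary demands, the same algorithm enforces every RC inequality with its exact right-hand side, once at most $1/L$ has been added to the coefficients of the arcs that join the set to other customers. The degree of the polynomial depends on $L$.

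**Keywords:** vehicle routing, integer programming, cutting planes, randomized algorithms.

## 1 Introduction

In the *capacitated vehicle routing problem* (CVRP) [6], vehicles of integer capacity $Q$ must serve $n$ customers from a depot. Customer $i$ has an integer demand $q_i$, with $0<q_i\le Q$, which must be delivered in a single visit. One seeks a cheapest set of routes in which no vehicle is overloaded.

The leading exact algorithms rely on the *rounded capacity* (RC) inequalities (see, e.g., [8, 20, 24]). These require each customer set to be left at least as many times as its demand divided by $Q$, rounded up.

Letchford and Salazar-González [18] asked how strong a linear programming (LP) bound can be if it must be computed in pseudo-polynomial time. Their best such relaxation, `nSP+AP`, does not imply the RC inequalities. On their symmetric test instances, adding them raises the average bound from 97–98% of the optimum to over 99.5%. Since RC separation is hard, that improvement appeared to be out of reach in pseudo-polynomial time.

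We show that it is within reach when no demand is small. Fix an integer $L\ge2$, and suppose that $q_i\ge Q/L$ for all $i$. We give a randomized pseudo-polynomial algorithm that adds valid inequalities to `nSP+AP` and, with high probability, obtains a bound at least as strong as the one given by *all* RC inequalities. The number of vehicles is unrestricted. The assumption holds with $L=8$ for every test instance in [18], and with $L=Q$ whenever the capacity is fixed. For arbitrary demands we obtain a slightly weakened form of each RC inequality, and we leave the exact question open in that case.

The paper is organized as follows. Section 2 reviews the literature and the tools that we use. Section 3 presents a family of valid inequalities and a disjunctive formulation. Section 4 contains the algorithms and the main theorems, and Section 5 concludes.

Costs are positive integers and may be asymmetric, and the fleet is unlimited. The depot is node $0$, the customer set is $V_c$, the arc set is $A$, and $A_c$ is the set of arcs between customers. We write $X\subseteq\{0,1\}^A$ for the set of feasible solutions, and call an inequality *valid* if it holds on $X$. For $U\subseteq V_c$, the total demand is $q(U)$, and the sets of leaving and entering arcs are $\delta^+(U)$ and $\delta^-(U)$. The set of arcs of $A_c$ with exactly one end in $U$ is $\partial U$. For $x\in\mathbb R^A$, we write $x(A')=\sum_{a\in A'}x_a$ and
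$$x[U]=\tfrac12\big(x(\delta^+(U))+x(\delta^-(U))\big).$$
Finally, *pseudo-polynomial* means polynomial in $n$, $Q$ and the encoding length of the rest of the input, with $L$ fixed.

## 2 Literature Review

### 2.1 Rounded capacity inequalities

The two-index formulation [17] consists of binary conditions together with
$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c),\tag{1}$$
$$x(\delta^+(S))\ge\lceil q(S)/Q\rceil\qquad(S\subseteq V_c).\tag{2}$$
The constraints (2) are the RC inequalities. Under (1), their left-hand side equals $x[S]$.

Diarrassouba [7] proved that RC separation is $\mathcal{NP}$-hard. (Hardness in the strong sense is called a conjecture in [18] and is attributed to [7] in [22]. We prove the version that we need in Subsection 4.1.) In practice, heuristics are used [19, 20].

Blauth, Traub and Vygen [3] noted that the RC bound can be approximated within any fixed relative error by enumerating cuts of bounded value. That approach recovers the rounding only for sets that need a bounded number of vehicles.

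For unit demands and $Q=2$, the RC inequalities are the blossom inequalities for matchings, which Padberg and Rao [23] separate in polynomial time. In that case, any relaxation that implies (1), (2) and non-negativity projects onto the matching polytope once $n$ further inequalities are added. By the theorem of Rothvoss [25], every extended formulation of it has exponential size.

### 2.2 Pseudo-polynomial relaxations

The *generalized large multistar* inequalities [11] imply that
$$x[U]-\gamma\,x(\partial U)\ge q(U)/Q\qquad(U\subseteq V_c)\tag{3}$$
is valid whenever $\gamma\le\min_i q_i/Q$. The left-hand side is $(\frac12-\gamma)x(\partial U)$ plus a modular function of $U$. Hence, for $x\ge0$ and $\gamma\le\frac12$, it is submodular. It can be minimized by a minimum cut computation, even after adding a modular term or forcing customers into or out of $U$. We use this fact repeatedly.

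The relaxation `nSP+AP` combines non-elementary routes with arc-packing variables, and can be solved in pseudo-polynomial time [18, Proposition 2]. It implies all knapsack large multistar inequalities without separating them. This idea, of enforcing a family by means of other constraints, is our starting point.

### 2.3 Tools

We use the following three results.

- **Garg [9].** Given a connected graph with non-negative edge lengths and an integer $k$, one can find in polynomial time a tree on at least $k$ nodes whose length is at most twice the minimum.
- **Ajtai, Komlós and Szemerédi [1].** Given $1\le h\le N$, one can construct, in time polynomial in $N$, a formula of AND and OR gates that is true exactly when at least $h$ of its $N$ variables are true. (Unfold a sorting network of depth $O(\log N)$.)
- **Sauer [26].** A family of subsets of an $n$-set that shatters no set of size $d$ has at most $(n+1)^d$ members.

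We also use the ellipsoid method in the "round-or-cut" manner of Carr et al. [4].

**Lemma 1** *Suppose that an oracle, given $y\in\mathbb Q^N$, either accepts $y$ or returns an inequality of encoding length at most $\varphi$ that $y$ violates. In oracle time polynomial in $N$ and $\varphi$, one can find either an accepted point or a list of returned inequalities with no common solution.*

**Proof.** Run the non-emptiness algorithm for polyhedra of facet complexity at most $\varphi$ given by a separation oracle [12, Theorem 6.4.1]. If it outputs a point, query that point too. Stop as soon as a query is accepted.

If none is accepted, the run is a legitimate one for the polyhedron defined by the returned inequalities. So it respects the time bound, and its answer is correct for that polyhedron. The answer cannot be a point, since that point has been cut off. The polyhedron is therefore empty. $\square$

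Several other ideas are borrowed. Our merging procedure is analyzed like Karger's contraction algorithm [15], which Nägele and Zenklusen [21] adapted to cuts with a congruence constraint of constant modulus. Packing trees by means of an approximation algorithm follows Carr and Vempala [5]. Our game uses the formula game of Karchmer and Wigderson [14], whose application to extended formulations is due to Hrubeš [13] and Göös, Jain and Watson [10]. Bazzi et al. [2] applied it to knapsack cover inequalities. Shattering arguments for small cuts appear in Kleinberg [16].

## 3 New Inequalities and Formulations

Subsection 3.1 introduces our notation. Subsection 3.2 presents the new inequalities, and Subsections 3.3 and 3.4 present the formulation.

### 3.1 Clusters and residues

Fix an integer $L\ge2$, and put
$$\gamma=\min\{1/L,\ \min_i q_i/Q\},\qquad \varepsilon=1/L-\gamma,\qquad W=32L+2 .$$
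The inequalities that we will enforce are
$$x[S]+\varepsilon\,x(\partial S)\ge\lceil q(S)/Q\rceil\qquad(S\subseteq V_c).\tag{4}$$
If every demand is at least $Q/L$, then $\varepsilon=0$ and these are the RC inequalities. We say that $x$ *violates* $S$ if it violates (4) for $S$.

Let $\Pi$ be a partition of $V_c$. We call its members *clusters*, and call a union of clusters a *$\Pi$-set*. For a cluster $C$, let
$$k(C)=\lceil q(C)/Q\rceil,\qquad \rho(C)=k(C)-q(C)/Q .$$
We call $\rho(C)$ the *residue* of $C$. It is a multiple of $1/Q$ in $[0,1)$. We extend $k$ and $\rho$ to $\Pi$-sets by summing over clusters. Then every $\Pi$-set $U$ satisfies
$$\lceil q(U)/Q\rceil=k(U)-\lfloor\rho(U)\rfloor .\tag{5}$$
Thus $\lfloor\rho(U)\rfloor$ measures how far the right-hand side of (4) is from being additive. Merging all clusters of $U$ into one lowers the total residue by $\lfloor\rho(U)\rfloor$.

Our algorithm will first merge clusters until a violated set has residue below $W$. It will then uncover that residue, a constant amount at a time.

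For $\chi\in X$, let $\Gamma_\chi$ be the undirected multigraph whose nodes are the clusters, with one edge for each arc of $\chi$ that joins two different clusters.

### 3.2 The tree inequalities

A *heavy tree* in a $\Pi$-set $U$ is a set of arcs that, ignoring directions, forms a tree on some clusters of $U$ whose total residue is at least $1$. It has at least one arc.

**Proposition 1** *Let $U$ be a $\Pi$-set, and let $\ell\in\mathbb R_+^{A_c}$ give length at least $1$ to every heavy tree in $U$. Then the following "tree inequality" is valid:*
$$x[U]+2\sum_{a\in A_c}\ell_ax_a\ge k(U).\tag{6}$$

**Proof.** We first show that a tree with node weights in $[0,1)$ and total weight $r$ contains at least $\lfloor r\rfloor/2$ edge-disjoint subtrees of weight at least $1$.

Root the tree. While its weight is at least $1$, take a lowest node $v$ whose subtree has weight at least $1$. Select $v$ together with a minimal collection of its child subtrees that brings the weight to at least $1$. The selected weight is below $2$. Record the selected tree, and delete the selected child subtrees. If $t$ trees are recorded in all, then $r-2t<1$, and so $2t\ge\lfloor r\rfloor$.

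Now let $\chi\in X$, and let $Z_1,Z_2,\dots$ be the components of the subgraph of $\Gamma_\chi$ induced by $U$. By (2) and (5),
$$\chi[U]=\sum_j\chi[Z_j]\ge k(U)-\sum_j\lfloor\rho(Z_j)\rfloor .$$
By the first part, $\chi$ contains at least $\frac12\sum_j\lfloor\rho(Z_j)\rfloor$ arc-disjoint heavy trees in $U$. Each has length at least $1$, which gives (6). $\square$

### 3.3 A game

Fix a partition $\Pi$, an integer $w$ with $0\le w<W$, and a $\Pi$-set $I_0$. Call a $\Pi$-set $Z$ *large* if $\rho(Z)\ge w+1$. Call a $\Pi$-set $S$ a *target* if $I_0\subseteq S$ and $\lfloor\rho(S)\rfloor=w$.

We apply [1] with $Q\rho(C)$ copies of one variable for each cluster $C$. This gives a formula $\Theta$, of size polynomial in $nQ$, that is true exactly on the large sets.

The game has two players, the *Router* and the *Cutter*. They build two $\Pi$-sets $I$ and $O$ ("inside" and "outside"), starting from $I=I_0$ and $O=\emptyset$. At each turn, the Router does one of the following.

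- *Query.* The Router names a cluster, and the Cutter adds it to $I$ or to $O$.
- *Request.* The players walk from the output of $\Theta$ down to a variable. The Router chooses the next step at OR gates, and the Cutter at AND gates. The cluster reached is added to $O$. (This move is omitted if no set is large.)
- *Stop.* The Router ends the game, announcing "A" or "B".

At most $L^2+LW$ queries and requests are allowed in total. The whole game tree can therefore be built in pseudo-polynomial time.

For each target $S$, the Cutter has an *honest* strategy. It answers queries according to $S$, and at AND gates it chooses a subformula that is false on $S$. Since $\Theta$ is false on $S$, this maintains $I\subseteq S$ and $O\cap S=\emptyset$, whatever the Router does.

Conversely, given a large set $Z$, the Router can always choose subformulas that are true on $Z$. The request then ends at a cluster of $Z$, whatever the Cutter does. We call this a *request in $Z$*.

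**Lemma 2** *For each $\chi\in X$, the Router has a strategy such that, whenever the game ends with $I\cap O=\emptyset$, the announced statement below is true.*

**(A)** *$\chi(\partial Z)\ge L$ for every $\Pi$-set $Z$ with $I\subseteq Z$ and $Z\cap O=\emptyset$.*

**(B)** *There is a $\Pi$-set $H$, disjoint from $I\cup O$, such that:*

1. *every edge of $\Gamma_\chi$ with exactly one end in $H$ has its other end in $O$;*
2. *every component of the subgraph of $\Gamma_\chi$ induced by $H$ has residue at least $1$;*
3. *$\chi[Z]-k(Z)\ge-w$ for every $\Pi$-set $Z$ disjoint from $H\cup O$.*

**Proof.** If $I$ and $O$ ever meet, the Router stops at once. So assume that they stay disjoint. The strategy has two stages.

*Stage 1: enclosing $I$ in a set of bounded residue.* Let $\nu$ be the maximum number of edge-disjoint paths from $I$ to $O$ in $\Gamma_\chi$. If $\nu\ge L$, the Router announces A.

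Otherwise, fix such paths $P_1,\dots,P_\nu$, each of them simple. In the *residual graph*, an edge of one of these paths may be traversed only backwards, and any other edge in both directions. Let $R_0$ be the set reachable from $I$. It misses $O$, since $\nu$ is maximum. If $R_0$ is large, the Router makes a request in $R_0$. This creates an augmenting path, so $\nu$ increases and the stage restarts.

Suppose that $R_0$ is not large. For a cluster $v$, let $R(v)$ be the set reachable from $I\cup v$. Call $v$ *far* if $R(v)$ is large or meets $O$. The first cluster of each $P_j$ is not far, and the last one is. Let $v_j$ be the first far cluster on $P_j$, and let $u_j$ be its predecessor. The Router queries $v_1,\dots,v_\nu$.

Suppose that some $v_j$ is added to $I$. If $R(v_j)$ misses $O$, then it is large, and the Router makes a request in it. In either case, there is now a residual path from $I$ to $O$. The old paths still form a flow of value $\nu$ between the enlarged sets. So $\nu$ increases and the stage restarts.

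Otherwise, every $v_j$ is added to $O$, and the stage ends with
$$P=R_0\cup R(u_1)\cup\dots\cup R(u_\nu).$$
We have $I\subseteq P$ and $\rho(P)<L(w+1)$. No far cluster $v$ lies in $P$, since $R(v)$ would then be contained in $R_0$ or in some $R(u_j)$. As $P$ is closed in the residual graph, it contains exactly the part of each $P_j$ up to $u_j$, and only path edges can leave it. The edges leaving $P$ are therefore the edges $u_jv_j$ of the paths, and they all end in $O$.

There are at most $L$ passes with $\nu<L$, each using at most $L$ moves.

*Stage 2: removing the deficient subsets of $P$.* The function $g(Z)=\chi[Z]-k(Z)$ is integer-valued and submodular on $\Pi$-sets. By (2) and (5), $g(Z)\ge-\lfloor\rho(Z)\rfloor$.

Suppose that the minimum of $g$ over $\Pi$-sets in $P\setminus O$ is less than $-w$. By submodularity, one minimizer is contained in all the others. It is large, and the Router makes a request in it. This removes every minimizer, so the minimum rises by at least $1$. The minimum starts above $-L(w+1)$, so it reaches $-w$ after at most $LW$ requests. The Router then announces B.

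Let $H$ be the union of those components of $\Gamma_\chi-(P\cup O)$ that have residue at least $1$. Properties 1 and 2 are immediate. For property 3, split $Z$ into $Z\cap P$ and its intersections with the remaining components. No edge joins two of these parts, so $g$ is additive over them. The first part contributes at least $-w$. Every other part has residue below $1$, and so contributes at least $0$. $\square$

The Router's strategy is needed only to prove validity. Our algorithms never compute it.

### 3.4 The game formulation

For each node $t$ of the game tree, we introduce a scalar $m^t$ and a vector $y^t\in\mathbb R^A$. At the root, $(m^t,y^t)=(1,x)$. We impose
$$(m^t,y^t)=\sum_{t'\text{ child of }t}(m^{t'},y^{t'})\qquad\text{(the Router moves at }t),\tag{7}$$
$$(m^t,y^t)=(m^{t'},y^{t'})\qquad\text{(the Cutter moves at }t,\ t'\text{ a child of }t).\tag{8}$$

The remaining constraints apply to each leaf with $I\cap O=\emptyset$. We drop the superscript, and let $Z$ range over $\Pi$-sets and $C,D$ over clusters. Every such leaf has the constraints
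$$y\ge0,\qquad y(\delta^+(i))=y(\delta^-(i))=m\quad(i\in V_c).\tag{9}$$
An A-leaf also has
$$y(\partial Z)\ge Lm\qquad(I\subseteq Z,\ Z\cap O=\emptyset),\tag{10}$$
$$y[Z]-\gamma\,y(\partial Z)\ge m\,q(Z)/Q\qquad(\text{all }Z).\tag{11}$$
A B-leaf has further variables $z\in\mathbb R^A$ and $p\in\mathbb R^\Pi$, and the constraints
$$0\le z\le y,\qquad p\ge0,\qquad p_C=0\quad(C\subseteq I),\tag{12}$$
$$(y-z)[Z]\ge\sum_{C\subseteq Z}k(C)(m-p_C)-wm\qquad(Z\cap O=\emptyset),\tag{13}$$
$$z[Z]-\gamma\,z(\partial Z)\ge\sum_{C\subseteq Z}\frac{q(C)}{Q}\,p_C\qquad(Z\cap O=\emptyset),\tag{14}$$
$$F(Z):=z(\partial Z)+\sum_{C\subseteq Z}\rho(C)\,p_C\ \ge\ p_D\qquad(D\subseteq Z).\tag{15}$$

We call (7)–(15) the *game formulation*. It has pseudo-polynomially many variables. Once (9) and (12) hold, each of its exponential families can be separated by minimum cut computations.

**Proposition 2** *Every $\chi\in X$ extends to a solution of the game formulation in which each $(m^t,y^t)$ is either $(1,\chi)$ or zero.*

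**Proof.** Fix the strategy of Lemma 2. Set $(m^t,y^t)=(1,\chi)$ if all of the Router's moves on the way to $t$ follow it, and set all variables at $t$ to zero otherwise. This gives (7)–(9). At an A-leaf, (10) is statement (A) and (11) is (3).

Consider a B-leaf with $m=1$. Let $z$ be the restriction of $\chi$ to the arcs with an end in $H$, and let $p_C$ indicate whether $C\subseteq H$. Then (12) holds. If $Z\cap O=\emptyset$, property 1 gives
$$z[Z]=\chi[Z\cap H],\qquad z(\partial Z)=\chi(\partial(Z\cap H)),\qquad(\chi-z)[Z]=\chi[Z\setminus H].$$
So (13) is property 3 for $Z\setminus H$, and (14) is (3) for $Z\cap H$.

For (15), we may assume that $D\subseteq H$. If the component of $H$ containing $D$ lies in $Z$, the sum is at least $1$ by property 2. Otherwise one of its edges crosses $Z$, and $z(\partial Z)\ge1$. $\square$

## 4 Theoretical Results

Subsection 4.1 shows that excluding small demands does not make separation easy. Subsections 4.2 and 4.3 give the two halves of our algorithm, and Subsection 4.4 combines them.

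### 4.1 Separation remains hard

**Proposition 3** *RC separation is strongly $\mathcal{NP}$-hard, even if every demand is at least $Q/3$.*

**Proof.** We reduce from the problem of deciding whether a graph with edge set $E$ has a clique of size $r$, where $r\ge4$ is even. Put
$$Q=r+1,\qquad \tau=\frac{r-1}2-\frac1r,\qquad\eta=\frac1{|E|+r}.$$
For each vertex $v$, create customers $a_v$ and $b_v$ of demand $r/2$, and give both arcs between them the value $(1-\tau\eta)/2$. For each $uv\in E$, give both arcs between $a_u$ and $a_v$ the value $\eta/2$. Use the depot arcs to satisfy (1).

Suppose that $S$ contains $t$ complete pairs and $s$ other customers, and spans $e$ edges of $E$. Then
$$x(\delta^+(S))=t+s+\eta(\tau t-e),\qquad\lceil q(S)/Q\rceil\le t+\lceil s/2\rceil .$$
Since $\eta e<1$, the RC inequality fails if and only if $\lceil q(S)/Q\rceil=t+s$ and $e>\tau t$. The first condition holds exactly when $s=0$ and $t\le r$, or $s=1$ and $2t<r$.

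If $s=1$, then $e\le t(t+1)/2\le tr/4\le\tau t$. If $s=0$ and $t<r$, then $e\le t(r-2)/2\le\tau t$. If $s=0$ and $t=r$, then $e>\tau t$ means that $e=\binom r2$. So an RC inequality is violated exactly when the clique exists. $\square$

By the equivalence of separation and optimization [12], the RC bound itself cannot be computed in pseudo-polynomial time for such instances, unless $\mathcal P=\mathcal{NP}$. We must therefore allow a stronger bound.

### 4.2 Reducing the residue

Let $x^*\ge0$ be a rational point that satisfies (1) and (3), and put $f(U)=x^*[U]-q(U)/Q$. The function $f$ is non-negative and submodular. If $x^*$ violates $S$, then $f(S)+\varepsilon x^*(\partial S)<1$. Together with (3), this gives
$$f(S)<1,\qquad x^*(\partial S)<L.\tag{16}$$

**Lemma 3** *Let $U$ be a $\Pi$-set with $\rho(U)\ge2f(U)$ and $\rho(U)>8$. In pseudo-polynomial time, one can find one of the following:*

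- *a tree inequality violated by $x^*$, of encoding length polynomial in $n$;*
- *heavy trees $T$ in $U$, with weights $\lambda_T\ge0$, such that $\sum_T\lambda_T\ge\rho(U)/16$ and $\sum_{T\ni a}\lambda_T\le x^*_a$ for all $a\in A_c$.*

**Proof.** A shortest heavy tree can be approximated within a factor of $2$. Indeed, attach $(n+1)Q\rho(C)$ leaves to each cluster $C$ of $U$ by edges of length zero, and apply Garg's algorithm to each component with $k=(n+1)Q$. There are at most $n$ clusters, and residues are multiples of $1/Q$. Hence a set of clusters, together with its leaves, has at least $k$ nodes exactly when its residue is at least $1$.

We apply Lemma 1 to the system
$$\ell\ge0,\qquad\sum_{a\in A_c}\ell_ax^*_a\le\rho(U)/8,\qquad\ell(T)\ge2\quad(T\text{ a heavy tree in }U).$$
The oracle checks the first two conditions, and checks the third only for the tree found by the approximation algorithm, if there is one.

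Suppose that some $\ell$ is accepted. Then every heavy tree in $U$ has length at least $1$. This remains true if we round each $\ell_a$ up to a multiple of $1/n$ and cap it at $1$. Since $x^*(A_c)\le n$, we then have
$$2\sum_a\ell_ax_a^*\le\frac{\rho(U)}4+2<\frac{\rho(U)}2\le\rho(U)-f(U)=k(U)-x^*[U].$$
So $x^*$ violates (6).

Otherwise, we obtain a list of trees such that every $\ell\ge0$ giving each of them length at least $2$ has $\sum_a\ell_ax^*_a>\rho(U)/8$. Solving the dual LP yields the weights. $\square$

The *merging procedure* starts with $\Pi$ equal to the partition into singletons and with $U=V_c$. It repeats the following steps.

1. Replace $U$ by a $\Pi$-set $U'\subseteq U$ that maximizes $\rho(U')-2f(U')$.
2. If $\rho(U)\le32L$, stop and return $\Pi$.
3. Apply Lemma 3. If it gives an inequality, stop and return it. Otherwise, choose a tree $T$ with probability proportional to $\lambda_T$, and merge its clusters.

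Step 1 is a minimum cut computation. Comparison with $U'=\emptyset$ shows that it ensures $\rho(U)\ge2f(U)$, as Lemma 3 requires. Step 1 never increases $\rho(U)$, and each merge lowers it by at least $1$. So there are at most $n$ merges.

**Proposition 4** *Suppose that $x^*$ violates $S$. With probability at least $n^{-32L}$, the merging procedure returns either a violated tree inequality, or a partition $\Pi$ for which $S$ is a $\Pi$-set with $\rho(S)<W$.*

**Proof.** The set $S$ remains a $\Pi$-set as long as no chosen tree has an arc in $\partial S$. By Lemma 3 and (16), a given merge chooses such a tree with probability at most $16L/\rho(U)$. At successive merges, the values $\lfloor\rho(U)\rfloor$ strictly decrease and lie between $32L$ and $n$. By induction on this value, the probability that $S$ is never split is at least
$$\prod_{j=32L}^{n}\Big(1-\frac{16L}{j}\Big)\ \ge\ \exp\Big(-\sum_{j=32L}^n\frac{32L}{j}\Big)\ \ge\ n^{-32L}.$$

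Assume that $S$ is never split and that a partition is returned. Consider one execution of step 1. The maximizer $U'$ is at least as good as $U'\cup(S\cap U)$. Using submodularity, we obtain
$$\rho\big(S\cap(U\setminus U')\big)\le2\big(f(U'\cup(S\cap U))-f(U')\big)\le2\big(f(S\cap U)-f(S\cap U')\big).$$
A cluster that leaves $U$ is never changed again, and the right-hand sides telescope. So the part of $S$ outside the final $U$ has residue at most $2f(S)<2$. The part inside has residue at most $32L$. $\square$

### 4.3 Sets of bounded residue

We now show that, if the game formulation fails to enforce (4) for a target, then its solution exposes a constant amount of the target's residue. Put $M=2(L+1)W$. At a B-leaf, for $\theta>0$, let $T_\theta$ be the union of the clusters with $p_C\ge\theta$.

**Lemma 4** *Consider a solution of the game formulation whose root vector $x$ violates a target $S$. There is a B-leaf with $I\cap O=\emptyset$ and $m>0$, and a positive value $\theta$ among its $p_C$, such that:*

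1. *$y/m$ violates $S$;*
2. *$F(S)\le M\theta$;*
3. *$S\cap T_\theta$ is disjoint from $I_0$, and $\rho(S\cap T_\theta)>1/(2L+2)$.*

**Proof.** By (7) and (8), $(1,x)$ is the sum of $(m,y)$ over the leaves that can be reached when the Cutter plays honestly for $S$. All of these leaves have $I\subseteq S$ and $O\cap S=\emptyset$. At one of them,
$$y[S]+\varepsilon\,y(\partial S)<m\lceil q(S)/Q\rceil=m\,(k(S)-w).\tag{17}$$
By (9), $m=0$ would force $y=0$. So $m>0$, and statement 1 holds.

This leaf is not an A-leaf. Indeed, since $\gamma+\varepsilon=1/L$, constraints (10) and (11) would make the left-hand side of (17) at least $m(q(S)/Q+1)$.

Put $\mu=\sum_{C\subseteq S}\rho(C)p_C$. Adding (13) and (14) for $Z=S$ gives
$$y[S]\ge m\,(k(S)-w)+\gamma\,z(\partial S)-\mu .$$
Together with (17) and $z\le y$, this yields $z(\partial S)<L\mu$. Hence $\mu>0$ and $F(S)<(L+1)\mu$. By (15), $p_C<(L+1)\mu$ for every cluster $C$ of $S$.

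Since $\rho(S)<W$, the clusters of $S$ with $p_C<\mu/(2W)$ contribute less than $\mu/2$ to $\mu$. The other clusters of $S$ contribute more than $\mu/2$, so their total residue exceeds $1/(2L+2)$. Let $\theta$ be the smallest $p_C$ among them. Their union is then $S\cap T_\theta$, and it misses $I_0$ by (12). Finally, $F(S)<(L+1)\mu\le M\theta$. $\square$

We do not know $S$, but we can list all possibilities for $S\cap T_\theta$.

**Lemma 5** *Suppose that (12) and (15) hold, and let $\theta>0$. The family*
$$\mathcal J_\theta=\{Z\cap T_\theta:\ Z\text{ a }\Pi\text{-set with }F(Z)\le M\theta\}$$
*has polynomially many members, and it can be listed in polynomial time.*

**Proof.** Suppose that $\mathcal J_\theta$ shatters $2^r-1$ clusters of $T_\theta$. Label them with the non-zero vectors in $\{0,1\}^r$. Choose $Z_1,\dots,Z_r$, each with $F(Z_j)\le M\theta$, so that $Z_j$ contains exactly those labelled clusters whose $j$th coordinate is $1$.

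These sets divide their union into $2^r-1$ cells, according to the pattern of membership. Each cell meets $T_\theta$, and so has $F$-value at least $\theta$ by (15). On the other hand, an arc crosses at most two cells, and does so only if it crosses some $Z_j$. Also, each cluster in a cell lies in some $Z_j$. Summing over the cells gives
$$(2^r-1)\,\theta\le2\sum_jF(Z_j)\le2rM\theta .$$
So $r$ is bounded in terms of $L$, and Sauer's lemma bounds $|\mathcal J_\theta|$ by a polynomial in $n$.

To list the family, decide the clusters of $T_\theta$ one at a time. Keep a partial decision only if it extends to a set $Z$ with $F(Z)\le M\theta$. This test is a minimum cut computation, and at most $|\mathcal J_\theta|$ partial decisions survive at each step. $\square$

By a *cut* for $x$, we mean a valid inequality that $x$ violates.

**Proposition 5** *For each fixed integer $d\ge0$, there is a deterministic pseudo-polynomial algorithm $\mathcal A_d$ that, given $\Pi$, $w$, $I_0$ and a rational point $x$, returns either nothing or a cut for $x$. The encoding length of the cut is bounded by a polynomial in $n$ and $Q$ alone. A cut is returned whenever $x$ violates a target $S$ with $\rho(S\setminus I_0)\le d/(2L+2)$.*

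**Proof.** We use induction on $d$. The algorithm applies Lemma 1 in the space of the game formulation, with the following oracle.

First, the oracle checks the root equations and (7)–(15). If they hold and $d\ge1$, it goes through every B-leaf with $I\cap O=\emptyset$ and $m>0$, every positive value $\theta$ among the $p_C$ there, and every $J\in\mathcal J_\theta$. For each choice, it calls $\mathcal A_{d-1}$ on $\Pi$, $w$, $I_0\cup J$ and $y/m$. If a call returns a cut $\alpha^Tx\ge\beta$, the oracle returns the inequality $\alpha^Ty\ge\beta m$ for that leaf. If nothing is found, it accepts.

Suppose that $x$ violates a target $S$ as in the statement, and consider a query that passes the first check. Lemma 4 gives a leaf and a set $J=S\cap T_\theta\in\mathcal J_\theta$ such that $y/m$ violates $S$ and
$$\rho\big(S\setminus(I_0\cup J)\big)<\frac{d-1}{2L+2}.$$
For $d=0$ this is impossible. For $d\ge1$, the corresponding call returns a cut. So, in this situation, no query is accepted.

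If a query is accepted, $\mathcal A_d$ returns nothing. Otherwise, Lemma 1 gives an infeasible list. Leaving out the root equations, write the list as
$$Bu+B'v\ge0,$$
where $u$ consists of the root variables and $v$ of all the others. This system has no solution with $u=(1,x)$. It does have one with $u=(1,\chi)$ for each $\chi\in X$, namely the extension in Proposition 2.

Let $\pi$ be a vertex of the polytope
$$\{\pi\ge0:\ \pi^TB'=0,\ \textstyle\sum_j\pi_j=1\}$$
that minimizes $\pi^TB(1,x)$. By Farkas' lemma, the minimum is negative. Hence $\pi^TBu\ge0$, with the first coordinate of $u$ set to $1$, is a cut for $x$.

It remains to bound the size and the time. By induction, every row of $(B,B')$ has encoding length polynomial in $n$ and $Q$. The vertex $\pi$ is determined by a non-singular subsystem whose order is at most the number of variables plus one. So the encoding length of the cut is also polynomial in $n$ and $Q$. The running time follows from Lemmas 1 and 5 and the induction hypothesis, since $d$ is fixed. $\square$

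### 4.4 The main results

**Theorem 1** *Fix $L\ge2$. There is a randomized algorithm that, given a CVRP instance, a rational point $x^*$ and an integer $s$ in unary, runs in expected pseudo-polynomial time and returns either nothing or a cut for $x^*$. The cut has encoding length polynomial in $n$ and $Q$. If $x^*$ violates any of the inequalities (4), a cut is returned with probability at least $1-2^{-s}$.*

**Proof.** First check non-negativity, (1) and (3), and return a violated constraint if there is one. Then perform $s\,n^{32L}$ independent trials. Each trial runs the merging procedure. If this yields a partition $\Pi$, the trial runs $\mathcal A_d$ for each $w=0,\dots,W-1$, with $d=(2L+2)W$ and $I_0=\emptyset$. Any cut found is returned.

By Propositions 4 and 5, if $x^*$ violates some set, then each trial finds a cut with probability at least $n^{-32L}$. All trials fail with probability at most $e^{-s}$. $\square$

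The cut need not be an RC inequality, so there is no conflict with Proposition 3.

Call a relaxation $K$, with $X\subseteq K\subseteq[0,1]^A$, *tractable* if it satisfies (1), is described by inequalities of encoding length polynomial in $n$ and $Q$, and has a pseudo-polynomial separation algorithm.

**Theorem 2** *Fix $L\ge2$, and let $K$ be a tractable relaxation. Given costs $c$, let $\zeta$ be the minimum of $c^Tx$ over the points of $K$ that satisfy all inequalities (4). In expected pseudo-polynomial time, one can generate a list of valid inequalities and compute the LP bound $\zeta'$ obtained by adding them to $K$. The value $\zeta'$ is always a lower bound for the CVRP, and $\zeta'\ge\zeta$ with probability at least $1-2^{-n}$.*

**Proof.** The cuts in Theorem 1 have an encoding length that does not depend on $x^*$. We can therefore compute in advance an integer $\Delta$, with pseudo-polynomially many bits, that bounds the denominators of $\zeta$ and of every possible $\zeta'$.

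For a trial value $t$, apply Lemma 1 with an oracle that checks $x\in K$, checks $c^Tx\le t$, and then runs the algorithm of Theorem 1. Keep all cuts found. If the outcome is an infeasible list, then $\zeta'>t$. If a point is accepted, then $\zeta\le t$, unless the algorithm of Theorem 1 has missed a violation.

Bisect the interval $[0,\sum_ac_a]$ in this way, until its length is below $1/\Delta^2$. The number of oracle calls is pseudo-polynomial, so we can choose $s$ such that, with probability at least $1-2^{-n}$, no violation is missed. In that case $\zeta'>\zeta-1/\Delta^2$, and the bound on the denominators gives $\zeta'\ge\zeta$.

Finally, $\zeta'$ is computed by the ellipsoid method. It is a lower bound because all of the cuts are valid. $\square$

The projection of `nSP+AP` into $x$-space is tractable. Indeed, its LP has polynomially many rows with entries of absolute value at most $Q$, it can be solved in pseudo-polynomial time [18], and optimization yields separation [12]. If every demand is at least $Q/L$, then a route has at most $L$ customers. The set partitioning relaxation with elementary routes, called `SPE` in [18], then has $O(n^L)$ columns and is tractable too. Since $\varepsilon=0$ in this case, we obtain the following.

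**Corollary 1** *Fix $L$. On instances with $q_i\ge Q/L$ for all $i$, one can compute in expected pseudo-polynomial time an LP bound that, with probability at least $1-2^{-n}$, is at least as strong as those of both `nSP+AP` and `SPE` with all RC inequalities added. For each fixed $Q$, this holds for arbitrary demands and takes expected polynomial time.*

## 5 Conclusion

When every demand is at least a fixed fraction of the capacity, the RC inequalities cannot be separated in pseudo-polynomial time (unless $\mathcal P=\mathcal{NP}$), nor captured by a linear formulation of pseudo-polynomial size. We have shown that their full strength is nevertheless available in randomized pseudo-polynomial time. On such instances, our bound dominates every bound studied in [18].

The result is theoretical. The degree of the polynomial grows rapidly with $L$, the cuts generated depend on the objective function, and we have made no computational experiments. The merging procedure and the tree inequalities are the simplest ingredients, and may be worth testing as separation heuristics.

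The main question that we leave open is whether the RC inequalities can be enforced exactly, in pseudo-polynomial time, for arbitrary demands. This amounts to removing the term $\varepsilon\,x(\partial S)$ from (4). Our proof needs each arc of $\partial S$ to contribute at least $1/L$ of slack, both in (16) and in Lemma 4. It would also be interesting to derandomize the merging procedure, which is the only random step, and to obtain a running time polynomial in $\log Q$.
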